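# Template estimation for images and surfaces: continuous bi-equivariant means and medians of deformations do not exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** A template is usually estimated by registering the observations to a reference and then centering the resulting deformations. The estimate is independent of the reference and of the coordinate system when the center is bi-equivariant, that is, commutes with left and right composition. Such medians exist for time warpings, and such means exist locally on every finite-dimensional Lie group. It is proved that, on a compact connected manifold of dimension at least two, no continuous bi-equivariant center of two or more diffeomorphisms is symmetric in its arguments or resists a single outlier. This holds on every $C^\infty$ neighborhood of the identity, and for volume-preserving deformations in dimension at least three. Under $C^1$ continuity and locally bounded distortion, all bi-equivariant centers on a path-connected open set of samples are determined: each is one fixed alternating composition of the observations. Consequently, a sequence of such centers whose distortion near the identity is bounded uniformly in the sample size is inconsistent under every nondegenerate law.

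*Keywords:* Template estimation; Registration; Diffeomorphism group; Bi-invariant mean; Robustness

## 1. Introduction

Many template estimators for curves, images and surfaces have two steps. The observations are registered to a provisional reference, and the reference is then moved by a mean or median of the registration maps (Guimond et al., 2000; Srivastava et al., 2011). The second step decides which deformed copy of the signal is reported.

Cleveland et al. (2018) proposed the band depth median for this step in curve registration. They showed that it commutes with right composition and with inversion, whereas the Karcher median has only the first property, and they based their large sample argument on the two together. The two properties also imply equivariance under left composition, since $a\circ\gamma=(\gamma^{-1}\circ a^{-1})^{-1}$.

Both equivariances have a direct meaning. Consider the model

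$$f_i=c_i\,(g\circ\gamma_i)+e_i,\qquad i=1,\dots,n, \tag{1}$$

with template $g$, deformations $\gamma_i$ and scalars $c_i>0$, $e_i$. If $\gamma_i^*$ registers $f_i$ to a reference and $T$ is the centering rule, the estimator is

$$\hat g=\frac1n\sum_{i=1}^n f_i\circ\gamma_i^*\circ T(\gamma_1^*,\dots,\gamma_n^*)^{-1}. \tag{2}$$

Deforming the reference composes every $\gamma_i^*$ on the right, so right equivariance removes the dependence of $\hat g$ on the reference. Recording all observations in new coordinates composes every $\gamma_i^*$ on the left, so left equivariance makes $\hat g$ change coordinates with the data. We ask whether any mean or median has both properties when the observations are images or surfaces.

Metric means and medians of deformations depend on a chosen metric (Joshi et al., 2004; Fletcher et al., 2009). Pennec and Arsigny (2013) removed this dependence on finite-dimensional Lie groups by constructing a local bi-equivariant mean. Their theory now includes regression (Hanik and von Tycowicz, 2026). Group logarithms are also used to average diffeomorphisms (Arsigny et al., 2006), and two-sided equivariance is a design goal in pairwise image registration (Greer et al., 2024). Recent depth-based template estimation allows vector-valued signals but keeps a one-dimensional domain (Arribas-Gil and López-Pintado, 2026).

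Three kinds of obstruction are known. The exponential map of a diffeomorphism group is not locally invertible (Milnor, 1984), which obstructs the logarithmic construction but leaves others open. Topological obstructions to means (Eckmann, 1954) do not apply to concentrated data. Finally, a $C^1$-generic diffeomorphism of a closed manifold commutes with no diffeomorphisms other than its powers (Bonatti et al., 2009). This is the closest earlier result, since it restricts the center of two deformations. It gives no information on a generic sample of three or more.

We answer the question negatively for continuous centers, for every sample size and in every dimension $d\ge2$. Theorem 1 classifies the bi-equivariant centers that are continuous in $C^1$ and have locally bounded distortion. Theorem 2 shows that their distortion grows exponentially with the number of observations they use. Theorem 3 assumes only $C^\infty$ continuity near the identity and shows that the observations still receive integer weights with sum one. To our knowledge, these are the first results that exclude all continuous constructions.

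Section 2 introduces the framework and two basic properties. Section 3 gives the classification and its statistical consequences. Section 4 treats smooth and incompressible deformations, and Section 5 discusses the scope of the results. Proofs are in the Appendices.

## 2. Methods

### 2.1. Basic principles on deformations and centers

Let $M$ be a compact connected smooth manifold of dimension $d\ge2$, with interior $M^\circ$. Boundary and corners are allowed, so $M$ may be a square, a cube or a sphere. Embed $M$ in a Euclidean space and give it the induced Riemannian distance. A homeomorphism is *$C$-bi-Lipschitz* if it and its inverse are $C$-Lipschitz.

Let $\Gamma_0$ be the group of $C^\infty$ diffeomorphisms joined to the identity by a smooth isotopy with compact support in $M^\circ$. The deformation group $\Gamma$ is any group of $C^1$ diffeomorphisms of $M$ that contains $\Gamma_0$. Using the ambient space, put

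$$d_0(\phi,\psi)=\sup_x|\phi(x)-\psi(x)|,\qquad d_1(\phi,\psi)=d_0(\phi,\psi)+\sup_x\|D\phi(x)-D\psi(x)\|.$$

A *sample* is an element $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_n)$ of $\Gamma^n$. The distance between samples is the largest $d_1$ distance between corresponding entries. Composition is written as juxtaposition and acts on samples entrywise.

**Definition 1.** A **center** on $U\subset\Gamma^n$ is a map $T$ from $U$ to the homeomorphisms of $M$. It is **bi-equivariant** if

$$T(a\boldsymbol\gamma b)=a\,T(\boldsymbol\gamma)\,b \tag{3}$$

for all $a,b\in\Gamma_0$ such that both samples lie in $U$. It is **symmetric** if its value does not depend on the order of the entries. It **resists one outlier** if $T(\boldsymbol\gamma)=\mathrm{id}$ whenever all entries but one equal $\mathrm{id}$.

For $n\ge3$, every median defined by minimizing a sum of distances resists one outlier, by the triangle inequality.

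**Definition 2.** A center is **stable** if it is continuous from $d_1$ to $d_0$, and every sample in $U$ has a neighborhood on which the values of $T$ are $C$-bi-Lipschitz for a common $C$.

Any center that takes values in the $C^1$ diffeomorphisms and is continuous from $C^1$ to $C^1$ is stable. The definition also permits the corners that medians tend to produce.

### 2.2. Framework for bi-equivariant centers

#### 2.2.1. Notation of words

**Definition 3.** A **word** of length $|u|=k\ge0$ is a sequence $u=(i_1,\dots,i_k)$ in $\{1,\dots,n\}$ whose consecutive entries differ. Its value at a sample is

$$u(\boldsymbol\gamma)=\gamma_{i_k}^{\pm1}\cdots\gamma_{i_3}\gamma_{i_2}^{-1}\gamma_{i_1},$$

with alternating exponents. A word is odd or even according to its length.

Every odd word, such as $\gamma_1$ or $\gamma_3\gamma_2^{-1}\gamma_1$, is a stable bi-equivariant center.

**Definition 4.** A pair $(\boldsymbol\gamma,x)\in\Gamma^n\times M^\circ$ is **$N$-free** if $u(\boldsymbol\gamma)(x)\ne v(\boldsymbol\gamma)(x)$ for all distinct words $u,v$ of equal parity and length at most $N$.

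#### 2.2.2. Mathematical properties

The classification rests on two properties, proved in Appendix A. The first says that a bi-equivariant center of bounded distortion can only send a point where a short word sends it. It needs no continuity, and its bound does not involve $n$.

**Proposition 1** (Finite range). *Let $T$ be bi-equivariant on $U$, and let $\boldsymbol\gamma$ satisfy $\|D\gamma_i\|\le L$ for all $i$. Suppose that every sample at distance less than $\delta$ from $\boldsymbol\gamma$ lies in $U$ and has a $C$-bi-Lipschitz center. Then for each $x\in M^\circ$ there is an odd word $w$ with*

$$T(\boldsymbol\gamma)(x)=w(\boldsymbol\gamma)(x),\qquad |w|\le\frac{2\log C}{\log(1+\delta/L)}.$$

The proof magnifies neighborhoods of finitely many points, by factors that vary slowly along the orbits of the sample. Accumulating small changes of derivative along an orbit is a known device in $C^1$ dynamics (Bonatti et al., 2009; Navas, 2014).

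A continuous center can pass from one word to another only where their values meet. The second property says that these meetings can be avoided. It uses $d\ge2$.

**Proposition 2** (General position). *For every $N$, each continuous path $[0,1]\to\Gamma^n\times M^\circ$ is a uniform limit of continuous paths of $N$-free pairs. In particular, the $N$-free pairs are dense.*

#### 2.2.3. Comparison of known centers

Table 1 lists four continuous rules. Its first two rows lie outside our setting. The pointwise median of an odd number of time warpings commutes with increasing maps and preserves bi-Lipschitz bounds, so the restriction $d\ge2$ is necessary. The last two rows show that existence is restored by giving up either symmetry or left equivariance.

**Table 1.** Properties of continuous centers.

| Center | Setting | Right equivariant | Left equivariant | Symmetric |
|---|---|---|---|---|
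| Pointwise median, $n$ odd | Interval | Yes | Yes | Yes |
| Pennec–Arsigny mean | Finite-dimensional Lie group, locally | Yes | Yes | Yes |
| Average $n^{-1}\sum_i\gamma_i$ | Cube, boundary fixed, near $\mathrm{id}$ | Yes | No | Yes |
| First observation | Any $M$ | Yes | Yes | No |

## 3. Results

The results of this section are proved in Appendix B.

### 3.1. Classification of stable centers

**Theorem 1.** *Let $d\ge2$, and let $U\subset\Gamma^n$ be nonempty, open and path connected. For every stable bi-equivariant center $T$ on $U$ there is a unique odd word $w$ such that*

$$T(\boldsymbol\gamma)=w(\boldsymbol\gamma)\qquad\text{for all }\boldsymbol\gamma\in U.$$

The word depends neither on the sample nor on the point of $M$. The set $U$ may be arbitrarily small, so concentrating the data produces no further centers.

**Corollary 1.** *Let $T$ and $U$ be as in Theorem 1, with $n\ge2$.*

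1. *If $U$ is invariant under permutations, then $T$ is not symmetric.*
2. *If $U=\Gamma^n$, there is a position $j$ with the following property. For any $x,y\in M^\circ$, some sample whose entries other than the $j$th equal $\mathrm{id}$ satisfies $T(\boldsymbol\gamma)(x)=y$.*

Thus a single outlier can move any interior point of the template to any other, however large the sample is.

### 3.2. Template estimation and large sample theory

Suppose that registration in model (1) is exact and that $T$ is right equivariant under $\Gamma$. Then (2) becomes

$$\hat g=\bar c\;g\circ T(\gamma_1^{-1},\dots,\gamma_n^{-1})^{-1}+\bar e.$$

The deformation left in $\hat g$ converges only if the center of an independent sample does.

**Theorem 2.** *Let $d\ge2$, and let $B\subset\Gamma$ be open and path connected and contain the ball $B_\delta=\{\phi:d_1(\phi,\mathrm{id})<\delta\}$. For each $n$, let $T_n$ be a stable bi-equivariant center on $B^n$, with word $w_n$. Let $C_n\le\infty$ be the least common bi-Lipschitz constant of its values on $B_\delta^n$.*

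1. *We have $C_n\ge(1+\delta)^{|w_n|/2}$. In particular, $C_n\ge(1+\delta)^{n/2}$ if $T_n$ depends on all $n$ observations.*
2. *Suppose that, for every $L$, the center of $L$-bi-Lipschitz deformations is $L$-bi-Lipschitz. Then $T_n(\boldsymbol\gamma)=\gamma_j$ for a fixed index $j$.*
3. *Suppose that $\sup_nC_n<\infty$. Let $\gamma_1,\gamma_2,\dots$ be independent with a common Borel law on $B$ that is not a point mass. Then $T_n(\gamma_1,\dots,\gamma_n)$ does not converge in probability, in the distance $d_0$, to any fixed map.*

For small $\delta$, the pointwise median and the average in Table 1 both have distortion bounded uniformly in $n$. For a stable bi-equivariant center in dimension two or more, such a bound forces all but a bounded number of the observations to be ignored.

## 4. Extension to smooth and incompressible deformations

Registration methods often use Sobolev norms of high order. Continuity with respect to such a norm is a weaker requirement than $C^1$ continuity. We first show that it admits additional centers, and then that the obstruction near the identity remains.

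### 4.1. Limits of the classification

Take $M=S^2$, $\Gamma=\Gamma_0$ and $n=3$, and write $\phi=\gamma_1^{-1}\gamma_2$ and $\psi=\gamma_1^{-1}\gamma_3$. Consider the open set of samples with two properties:

- $\phi$ has exactly two fixed points, a hyperbolic source and a hyperbolic sink $p$ with non-real eigenvalues;
- $\psi(p)$ lies in the basin of $p$ and differs from $p$.

Choose an oriented chart centered at $p$ in which $D\phi(p)$ is multiplication by $\lambda\in\mathbb C$. The classical Koenigs limit $\kappa=\lim_k\lambda^{-k}\phi^k$ converges in $C^1$ on compact subsets of the basin, locally uniformly in $\phi$ for the $C^2$ topology. It maps the basin diffeomorphically onto $\mathbb C$. Up to a complex factor, it is the only orientation-preserving $C^1$ coordinate in which $\phi$ is complex linear. Fix that factor by requiring $\kappa(\psi(p))=1$.

For a compactly supported smooth diffeomorphism $\vartheta$ of $\mathbb C$, define

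$$T_\vartheta(\boldsymbol\gamma)=\gamma_1\kappa^{-1}\vartheta\kappa,$$

extended by $\gamma_1$ outside the basin. This center is continuous from $C^2$ to $C^1$. It is bi-equivariant because passing to $a\boldsymbol\gamma b$ replaces $\kappa$ by $\kappa b$. At a given sample, different $\vartheta$ give different values, and only countably many of these are values of words. Hence $C^1$ cannot be replaced by $C^2$ in Theorem 1.

### 4.2. Integer weights near the identity

Let $G$ be either $\Gamma_0$, with $d\ge2$, or the volume-preserving subgroup of $\Gamma_0$, with $d\ge3$. Write $\mathbb T=\mathbb R/\mathbb Z$. Appendix C constructs a surface $\Sigma\subset M^\circ$ with an angular coordinate $\theta\in\mathbb T$, and a flow $R_t$ in $G$ that turns $\Sigma$ through the angle $t$.

**Theorem 3.** *Let $G$ be as above, let $n\ge2$, and let $U$ be any $C^\infty$ neighborhood of $(\mathrm{id},\dots,\mathrm{id})$ in $G^n$. Let $T$ be a center on $U$ that is continuous from the $C^\infty$ topology to $d_0$ and satisfies (3) for $a,b\in G$. Then there are integers $k_1,\dots,k_n$ with*

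$$k_1+\dots+k_n=1$$

*such that, for all large integers $q$, the center of the sample with $R_{1/q}$ in position $j$ and $\mathrm{id}$ elsewhere preserves $\Sigma$ and adds $k_j/q$ to $\theta$. In particular, $T$ is not symmetric and does not resist one outlier.*

The theorem applies to centers that are continuous in any $C^r$ or Sobolev topology, because these are coarser than the $C^\infty$ topology. Its proof uses the large centralizer of a rational rotation, as in Milnor (1984). It also conjugates small rotations by large shears, in the spirit of Anosov and Katok (1970).

## 5. Conclusion and discussion

The two properties that Cleveland et al. (2018) used to select a median cannot be carried over to a continuous mean or median of image deformations. A different metric does not help, since Theorem 3 applies to every continuous rule. A symmetric estimator of the form (2) must use a center that is discontinuous or fails one of the two equivariances.

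The results concern exact equivariance of a centering step that sees only the deformations. They do not exclude discontinuous selection of a deepest observation, centers that take their geometry from the image content, or estimators that become equivariant only as $n\to\infty$. We have also not settled the case of area-preserving deformations of a surface.

## Appendix A. Proofs of the two mathematical properties

### A.1. Proof of Proposition 1

*The graph.* Take a source copy and a target copy of $M^\circ$. For each $i$, join the source vertex $v$ to the target vertex $\gamma_i(v)$ by an edge labeled $i$. Every vertex has exactly one edge with each label. A shortest path from a source vertex to a target vertex therefore spells an odd word.

Regard $x$ as a source vertex and $y=T(\boldsymbol\gamma)(x)\in M^\circ$ as a target vertex. Let $\rho$ be the graph distance to $y$, possibly infinite. Fix a positive integer $N\le\rho(x)$ and $\varepsilon>0$ with $(e^\varepsilon-1)L<\delta$. It suffices to show that

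$$e^{\varepsilon N}\le C^2. \tag{A.1}$$

Indeed, this bounds $\rho(x)$ by $2\log C/\varepsilon$, and we may let $\varepsilon$ increase to $\log(1+\delta/L)$.

Set $c(v)=\varepsilon\max\{N-\rho(v),0\}$. This function has finite support and changes by at most $\varepsilon$ along an edge. Also $c(x)=0$ and $c(y)=\varepsilon N$.

*The magnifications.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\xi\in\mathbb R^d$, define

$$\chi_R(\xi)=\chi\!\left(-\frac{\log|\xi|}{R}\right),\qquad H_c(\xi)=e^{c\chi_R(\xi)}\xi,$$

with $\chi_R(0)=1$. For $0\le c\le\varepsilon N$ and large $R$, the map $H_c$ has positive radial derivative and is a smooth diffeomorphism. It is the identity for $|\xi|\ge e^{-R}$ and the dilation by $e^c$ near $0$. Since $|\xi||\nabla\chi_R(\xi)|\le\|\chi'\|_\infty/R$, we have, uniformly in $\xi$,

$$DH_c(\xi)=e^{c\chi_R(\xi)}\bigl(I+O(1/R)\bigr). \tag{A.2}$$

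Let $b$ act as $H_{c(v)}$ in normal coordinates at each source vertex with $c(v)>0$, and as the identity elsewhere. Define $a$ in the same way from the target vertices. For large $R$, the balls used by each map are disjoint. Scaling $c$ to zero shows that $a,b\in\Gamma_0$. Put $\tilde\gamma_i=a\gamma_ib^{-1}$.

*The sample moves little.* Fix $i$, and let $\Lambda$ be a bi-Lipschitz constant of $\gamma_i$. There are finitely many source vertices $v$ with $c(v)>0$ or $c(\gamma_i(v))>0$. Outside the balls of radius $\Lambda e^{-R}$ about them, $\tilde\gamma_i=\gamma_i$.

In one such ball, use normal coordinates at $v$ and at $v'=\gamma_i(v)$. From $\Lambda^{-1}|\xi|\le|\gamma_i(\xi)|\le\Lambda|\xi|$ we obtain

$$|\chi_R(\gamma_i(\xi))-\chi_R(\xi)|\le\frac{\|\chi'\|_\infty\log\Lambda}{R}.$$

The chain rule and (A.2) then give

$$D\tilde\gamma_i(b(\xi))=e^{(c(v')-c(v))\chi_R(\xi)}D\gamma_i(\xi)+O(1/R).$$

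The exponent has absolute value at most $\varepsilon$. The ball is preserved by $b$ and shrinks to $v$ as $R\to\infty$. Hence $D\gamma_i(\xi)$ and $D\gamma_i(b(\xi))$ both tend uniformly to $D\gamma_i(0)$, and $d_0(\tilde\gamma_i,\gamma_i)\to0$. Normal coordinates are isometric at the origin, so

$$\limsup_{R\to\infty}d_1(\tilde\gamma_i,\gamma_i)\le(e^\varepsilon-1)L<\delta.$$

*The center is stretched.* For large $R$, it follows that $T(\tilde{\boldsymbol\gamma})=aT(\boldsymbol\gamma)b^{-1}$ is $C$-bi-Lipschitz. The map $b$ is the identity near $x$, and $a$ is the dilation by $e^{\varepsilon N}$ near $y$. Thus, for $z\ne x$ close enough to $x$,

$$C\operatorname{dist}(z,x)\ge\operatorname{dist}(T(\tilde{\boldsymbol\gamma})(z),y)=e^{\varepsilon N}\operatorname{dist}(T(\boldsymbol\gamma)(z),y)\ge e^{\varepsilon N}C^{-1}\operatorname{dist}(z,x).$$

This proves (A.1). □

### A.2. Proof of Proposition 2

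Let $(\boldsymbol\gamma_t,x_t)$ be the path. List the words of length at most $N$ as $u_0,u_1,\dots$, in order of nondecreasing length, and put $z_j(t)=u_j(\boldsymbol\gamma_t)(x_t)$. Suppose that, for every $t$, the points among $z_0(t),\dots,z_{k-1}(t)$ whose words have equal parity are distinct. We extend this property to $z_k$ by an arbitrarily small change of the path. Finitely many steps then prove the proposition.

The word $u_k$ is obtained by appending a letter $i$ to some $u_m$ with $m<k$. Assume first that $u_m$ is even, so that $z_k=\gamma_i(z_m)$.

By compactness, there is $r>0$ such that, for all $t$, the closed $r$-ball about $z_m(t)$ is a normal ball in $M^\circ$ containing no other $z_j(t)$ with $j<k$ and $u_j$ even. Choose a continuous orthonormal frame along $z_m(t)$ and use the associated normal coordinates. Let $\beta$ be a smooth function supported in the open $r$-ball, with $\beta(0)=1$. For a small continuous $v:[0,1]\to\mathbb R^d$, the maps

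$$h_t(\xi)=\xi+\beta(\xi)v(t)$$

form a continuous path in $\Gamma_0$. Replace $\gamma_{i,t}$ by $\gamma_{i,t}h_t$. The change tends to zero in $d_1$, uniformly in $t$, as $\|v\|_\infty\to0$.

The points $z_0,\dots,z_{k-1}$ are unchanged. Indeed, each relation defining them has the form $\gamma_l(z_j)=z_{j'}$, where $u_j$ is even and one of $u_j,u_{j'}$ extends the other by the letter $l$. If $l=i$, then $j\ne m$, since the only word adjacent to $u_m$ through $i$ is $u_k$. Hence $h_t$ fixes $z_j(t)$.

The new point $z_k(t)$ is $\gamma_{i,t}(\exp_{z_m(t)}v(t))$. We therefore need $\exp_{z_m(t)}v(t)$ to avoid the finitely many paths $\gamma_{i,t}^{-1}(z_j(t))$ with $j<k$ and $u_j$ odd. On the closed set of times when such a path lies in the $r$-ball, let $\xi_j(t)$ be its coordinate vector. Extend $\xi_j$ continuously to $[0,1]$.

The set of $v$ for which $v-\xi_j$ never vanishes is open in $C([0,1],\mathbb R^d)$. It is dense because, for $d\ge2$, every path can be approximated by polygonal paths missing the origin. The intersection of these finitely many sets contains arbitrarily small $v$, as required.

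If $u_m$ is odd, exchange the two parities and replace $\gamma_{i,t}^{-1}$ by $\gamma_{i,t}^{-1}h_t$. Density of the $N$-free pairs follows by starting from a constant path. □

## Appendix B. Proofs of the classification and its consequences

### B.1. Proof of Theorem 1

By stability and Proposition 1, every compact $K\subset U$ has an open neighborhood $V\subset U$ and an integer $N$ such that

$$T(\boldsymbol\gamma)(x)\in\{w(\boldsymbol\gamma)(x):w\text{ odd},\ |w|\le N\}\qquad\text{on }V\times M^\circ. \tag{B.1}$$

Call a pair in $U\times M^\circ$ *regular* if $T(\boldsymbol\gamma)(x)$ is given by a single odd word on a neighborhood of that pair. This word is unique, since distinct odd words differ on a dense set by Proposition 2. It is therefore locally constant on the open set of regular pairs.

Every $N$-free pair in $V\times M^\circ$ is regular. The finitely many candidates in (B.1) are distinct there, and both they and $T(\boldsymbol\gamma)(x)$ are continuous in $(\boldsymbol\gamma,x)$. In particular, regular pairs are dense.

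Join any two regular pairs by a path in $U\times M^\circ$. Let $K$ be its projection to $U$, and choose $V$ and $N$ as above. Proposition 2 gives a path of $N$-free pairs in $V\times M^\circ$ whose endpoints are close enough to the original pairs to carry the same words. Every point of the new path is regular, so the word is constant along it.

All regular pairs therefore carry one word $w$. By density and continuity, $T(\boldsymbol\gamma)(x)=w(\boldsymbol\gamma)(x)$ throughout $U\times M$. □

### B.2. Proof of Corollary 1

If $T$ were symmetric, uniqueness would make $w$ invariant under every relabeling of the letters. A transposition moving its first letter rules this out.

For part 2, let $k_j$ be the sum of the exponents of $\gamma_j$ in $w$. Since $w$ is odd, $\sum_jk_j=1$, so some $k_j$ is nonzero. Choose a smooth vector field with compact support in $M^\circ$ whose flow $\Phi_t$ satisfies $\Phi_1(x)=y$. The sample with $\Phi_{1/k_j}$ in position $j$ and $\mathrm{id}$ elsewhere has center $\Phi_1$. □

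### B.3. Proof of Theorem 2

*Part 1.* Assume $C_n<\infty$ and let $0<\eta<\delta$. Choose a $|w_n|$-free pair $(\boldsymbol\gamma,x)$ with $\boldsymbol\gamma\in B_\eta^n$. No shorter odd word has the same value as $w_n$ at this pair. Proposition 1, with radius $\delta-\eta$ and $L=1+\eta$, gives

$$|w_n|\le\frac{2\log C_n}{\log\bigl(1+(\delta-\eta)/(1+\eta)\bigr)}.$$

Let $\eta\to0$. A word involving all observations has length at least $n$.

*Part 2.* For small $\eta$, every element of $B_\eta$ is $(1-\eta)^{-1}$-bi-Lipschitz. Applying part 1 with radius $\eta$ gives $(1+\eta)^{|w_n|/2}\le(1-\eta)^{-1}$. Letting $\eta\to0$ yields $|w_n|\le2$. The length is odd, so it equals one.

*Part 3.* By part 1, the lengths $|w_n|$ are bounded. Up to relabeling, only finitely many words occur. Along a subsequence, $T_n(\gamma_1,\dots,\gamma_n)$ therefore has the law of $w(\gamma_1,\dots,\gamma_m)$ for one fixed odd word $w$.

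Convergence in probability to $\tau$ would force $w(\gamma_1,\dots,\gamma_m)=\tau$ almost surely. Let $S$ be the support of the law in the separable metric space $B$. By continuity, $w=\tau$ on $S^m$. But $w(\phi,\dots,\phi)=\phi$, so $S=\{\tau\}$. This contradicts the assumption on the law. □

## Appendix C. Proof of the theorem on integer weights

### C.1. Rotations and shears

Put $\mathbb A=\mathbb R$ if $d=2$ and $\mathbb A=\mathbb T$ if $d\ge3$.

**Lemma 1.** *There are an embedded surface $\Sigma\cong\mathbb T\times\mathbb A$ in $M^\circ$ and homomorphisms $t\mapsto R_t$ and $\sigma\mapsto S_\sigma$, from $\mathbb R$ and $C^\infty(\mathbb T,\mathbb R)$ into $G$, that are continuous for the $C^\infty$ topologies and have the following properties.*

1. *On $\Sigma$, $R_t(\theta,s)=(\theta+t,s)$ and $S_\sigma(\theta,s)=(\theta,s+\sigma(\theta))$.*
2. *On $M$, $S_\sigma R_t=R_tS_{\sigma(\cdot+t)}$.*
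3. *There is a family $\mathcal Z\subset G$, commuting with every $R_t$ and $S_\sigma$, such that $\Sigma$ is the set of points moved by every member of $\mathcal Z$.*

**Proof.** Choose smooth even functions $\alpha,\beta$ on $\mathbb R$. Take $\alpha$ positive on $(-1,1)$ and zero elsewhere, with $\alpha(0)=1$. Take $\beta$ equal to one on $[-1,1]$ and supported in $(-2,2)$. All maps below are extended by the identity.

For $d=2$, embed an annulus $\mathbb T\times(-3,3)$ in $M^\circ$, with coordinates $(\theta,r)$. Let $\Phi$ be the flow of $\alpha(r)\partial_r$, and put

$$R_t(\theta,r)=(\theta+t\beta(r),r),\qquad S_\sigma(\theta,r)=(\theta,\Phi_{\sigma(\theta)}(r)).$$

Take $\Sigma=\mathbb T\times(-1,1)$, with the coordinate $s\in\mathbb R$ defined by $r=\Phi_s(0)$. Take $\mathcal Z=\{S_1\}$, where $1$ denotes the constant function.

For $d\ge3$, embed $\mathbb T^2\times\{z\in\mathbb R^{d-2}:|z|<3\}$ in $M^\circ$ so that volume is a constant multiple of $d\theta\,ds\,dz$. To obtain this embedding, start from a chart in which volume is Lebesgue measure. Replace $(x_1,x_2)$ by the normalized polar angle $\theta$ and the area $A=\pi(x_1^2+x_2^2)$. Repeat this in the $(A,x_3)$-plane about a point with $A>0$ to obtain $s$, and translate and rescale the remaining coordinates. Now put

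$$R_t(\theta,s,z)=(\theta+t\beta(|z|),s,z),\qquad S_\sigma(\theta,s,z)=(\theta,s+\sigma(\theta)\alpha(|z|),z).$$

Take $\Sigma=\{z=0\}$. Let $\mathcal Z$ consist of the maps $(\theta,s,z)\mapsto(\theta,s+\omega(z),z)$, where $\omega$ is smooth, supported in $\{|z|<1\}$, and $\omega(0)=1/2$. All these maps preserve volume.

Properties 1 and 3 follow from the formulas. Property 2 holds because the shears are supported in an invariant region where $\beta=1$. □

### C.2. Proof of Theorem 3

We may assume that $U$ is open.

*Step 1: the center turns $\Sigma$ through a multiple of $1/q$.* Suppose that $\boldsymbol\gamma\in U$ has entries $R_{m_i/q}S_{\sigma_i}$ with integers $m_i$. By (3), $T(\boldsymbol\gamma)$ commutes with every element of $G$ that commutes with all the entries. It therefore commutes with $\mathcal Z$ and preserves $\Sigma$. It also commutes with $S_\sigma$ whenever $\sigma$ has period $1/q$.

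Taking $\sigma$ constant shows that, on $\Sigma$, the center has the form $(\theta,s)\mapsto(\Theta(\theta),s+Y(\theta))$. Taking a general $\sigma$ of period $1/q$ gives $\sigma(\Theta(\theta))=\sigma(\theta)$ in $\mathbb A$. Thus $\Theta(\theta)-\theta$ is a multiple of $1/q$, and it is constant by continuity. Hence

$$T(\boldsymbol\gamma)(\theta,s)=\bigl(\theta+k/q,\ s+Y(\theta)\bigr), \tag{C.1}$$

with an integer $k\in(-q/2,q/2]$ and a continuous $Y:\mathbb T\to\mathbb A$.

*Step 2: a chain of samples.* Let $E_\lambda=S_{\lambda\cos2\pi\theta}$. Choose $\varepsilon>0$ so that $U$ contains all samples with entries in $\{E_\lambda:0\le\lambda\le\varepsilon\}$. For $0\le j\le n$, let $\boldsymbol\eta_j$ have $E_\varepsilon$ in its first $j$ positions and $\mathrm{id}$ elsewhere. By (C.1) with $q=1$,

$$T(\boldsymbol\eta_j)(\theta,s)=(\theta,s+Y_j(\theta)).$$

Since $\boldsymbol\eta_n=\boldsymbol\eta_0E_\varepsilon$, right equivariance gives

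$$Y_n-Y_0=\varepsilon\cos2\pi\theta\quad\text{in }\mathbb A. \tag{C.2}$$

Fix $j\ge1$ and consider

$$\boldsymbol\gamma^{q,\lambda}=(E_\lambda,\dots,E_\lambda,R_{1/q},\mathrm{id},\dots,\mathrm{id}),$$

with the rotation in position $j$. By compactness, for large $q$ these samples lie in $U$ for every $\lambda\in[0,\varepsilon]$. Their integer in (C.1) depends continuously on $\lambda$, so it is a constant $k_j(q)$. At $\lambda=0$ we have the sample in the statement of the theorem.

*Step 3: conjugation turns the rotation into a shear.* Put $\sigma(\theta)=\frac{\varepsilon}{2\pi}\sin2\pi\theta$ and $h_q=S_{q\sigma}$. The map $h_q$ commutes with $E_\varepsilon$, and Lemma 1 gives

$$h_qR_{1/q}h_q^{-1}=R_{1/q}\,S_{q(\sigma(\cdot+1/q)-\sigma)}\longrightarrow S_{\sigma'}=E_\varepsilon\quad\text{in }C^\infty.$$

Therefore

$$\boldsymbol\gamma^{q,\varepsilon}\to\boldsymbol\eta_{j-1},\qquad h_q\boldsymbol\gamma^{q,\varepsilon}h_q^{-1}\to\boldsymbol\eta_j,$$

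and both sequences eventually lie in $U$.

Let $Y^q$ be the function in (C.1) for $\boldsymbol\gamma^{q,\varepsilon}$. By (3), the center of the conjugated sample adds $Y^q+D_q$ to $s$, where, with $k=k_j(q)$,

$$D_q(\theta)=q\bigl(\sigma(\theta+k/q)-\sigma(\theta)\bigr)=\frac{\varepsilon q}{\pi}\sin\frac{\pi k}{q}\,\cos\Bigl(2\pi\theta+\frac{\pi k}{q}\Bigr).$$

Apply the continuity of $T$ on the compact circle $s=0$ in $\Sigma$. It gives $Y^q\to Y_{j-1}$ and $Y^q+D_q\to Y_j$ uniformly. Hence $D_q\to Y_j-Y_{j-1}$ uniformly, as maps into $\mathbb A$.

*Step 4: the weights sum to one.* A uniformly convergent sequence of continuous maps $\mathbb T\to\mathbb A$ is equicontinuous. Its continuous real lifts $D_q$ therefore have bounded oscillation. Since $q|\sin(\pi k/q)|\ge2|k|$ for $|k|\le q/2$, the integers $k_j(q)$ are bounded.

If a value $k_j$ occurs infinitely often, passing to the limit along those $q$ gives

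$$Y_j-Y_{j-1}=\varepsilon k_j\cos2\pi\theta\quad\text{in }\mathbb A. \tag{C.3}$$

A function $c\cos2\pi\theta$ vanishes identically in $\mathbb A$ only when $c=0$. Thus (C.3) determines $k_j$, and $k_j(q)=k_j$ for all large $q$. Summing (C.3) over $j$ and comparing with (C.2) gives $\sum_jk_j=1$.

Finally, take $\lambda=0$. Symmetry would make all the integers $k_j$ equal, and resistance to one outlier would make them all zero. For $n\ge2$, each contradicts $\sum_jk_j=1$. □

## References

Anosov, D.V., Katok, A.B., 1970. New examples in smooth ergodic theory. Ergodic diffeomorphisms. Trans. Moscow Math. Soc. 23, 1–35.

Arribas-Gil, A., López-Pintado, S., 2026. Depth-based estimation for multivariate functional data with phase variability. arXiv:2601.22884.

Arsigny, V., Commowick, O., Pennec, X., Ayache, N., 2006. A log-Euclidean framework for statistics on diffeomorphisms. In: MICCAI 2006. Springer, pp. 924–931.

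Bonatti, C., Crovisier, S., Wilkinson, A., 2009. The $C^1$ generic diffeomorphism has trivial centralizer. Publ. Math. Inst. Hautes Études Sci. 109, 185–244.

Cleveland, J., Zhao, W., Wu, W., 2018. Robust template estimation for functional data with phase variability using band depth. Comput. Statist. Data Anal. 125, 10–26.

Eckmann, B., 1954. Räume mit Mittelbildungen. Comment. Math. Helv. 28, 329–340.

Fletcher, P.T., Venkatasubramanian, S., Joshi, S., 2009. The geometric median on Riemannian manifolds with application to robust atlas estimation. NeuroImage 45, S143–S152.

Greer, H., Tian, L., Vialard, F.-X., Kwitt, R., San José Estépar, R., Niethammer, M., 2024. CARL: A framework for equivariant image registration. arXiv:2405.16738.

Guimond, A., Meunier, J., Thirion, J.-P., 2000. Average brain models: A convergence study. Comput. Vis. Image Underst. 77, 192–210.

Hanik, M., von Tycowicz, C., 2026. Bi-invariant geodesic regression: Existence, uniqueness, and convergence. arXiv:2609.31526.

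Joshi, S., Davis, B., Jomier, M., Gerig, G., 2004. Unbiased diffeomorphic atlas construction for computational anatomy. NeuroImage 23, S151–S160.

Milnor, J., 1984. Remarks on infinite-dimensional Lie groups. In: Relativity, Groups and Topology II. North-Holland, pp. 1007–1057.

Navas, A., 2014. Sur les rapprochements par conjugaison en dimension 1 et classe $C^1$. Compos. Math. 150, 1183–1195.

Pennec, X., Arsigny, V., 2013. Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups. In: Matrix Information Geometry. Springer, pp. 123–166.

Srivastava, A., Wu, W., Kurtek, S., Klassen, E., Marron, J.S., 2011. Registration of functional data using Fisher–Rao metric. arXiv:1103.3817.
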